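# Functional Cauchy Combination Test: the Exact Tail with Regression P-values and a Calibration for Unknown Roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Cauchy combination test handles longitudinal data by fitting a regression at each timepoint and averaging the transformed p-values. Its null distribution in continuous time was left open. We find the tail of this distribution and show that it is not standard Cauchy. With $\nu$ residual degrees of freedom and locally self-similar Gaussian errors of fractal dimension $D<\nu$, the type I error at small levels is inflated by exactly $\nu/(\nu-D)$. For $D\ge\nu$ no constant correction exists. The factor comes from a distribution-free theorem for p-value processes, and an averaged version covers irregular correlation functions. Dividing the Cauchy transformation by $\log(1/p)$ restores calibration without knowledge of $D$, and we characterize all transformations of tail index one that do so. For $d$ separate $t$-tests, we show that the worst inflation over all correlation matrices is asymptotically $d^{2/\nu}$.

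## 1. Introduction

Merging many p-values into one test of a global null hypothesis is an old problem in statistics. The methods of Fisher (1932) and Tippett (1931) are calibrated under independence. The Cauchy combination test of Liu and Xie (2020) and the harmonic mean p-value of Wilson (2019) are popular because their null tails appear not to depend on the correlations. Very small combined p-values can then be computed without permutation.

A large literature supports this practice. Long et al. (2023), Fang et al. (2023), Gui, Jiang and Wang (2025) and Yang and Xue (2026) justify it when simultaneous extremes are negligible. Chakraborty et al. (2025) and Gui, Mao, Wang and Wang (2025) allow simultaneous extremes for a fixed number $d$ of tests. In particular, Chakraborty et al. prove that the harmonic mean is asymptotically calibrated under every multivariate regularly varying dependence. Known failures include a factor of order $\log d$ under adversarial dependence (Vovk and Wang, 2020) and size distortion at a fixed level as $d\to\infty$ (Ota, 2026).

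Chen, Xu and Gao (2025) introduced the truncated Cauchy combination test (TCCT), which discards p-values above $0.5$. They recommended it for longitudinal data as an alternative to smoothing and resampling. Their paper ends with an open problem. If whole curves are observed, and $p_s$ is the ordinary linear regression p-value at time $s$, what is the null distribution of

$$T_f=\int f(p_s)\,w(ds),\qquad f(p)=\tan\{(0.5-p)\pi\}\,1\{p<0.5\}\,?$$

In this paper we determine its tail. The results for finitely many tests suggest that $P(T_f>t)\sim1/(\pi t)$. This is false, even for infinitely smooth Gaussian errors. The answer is

$$P(T_f>t)\sim\frac{\nu}{\nu-D}\cdot\frac1{\pi t},$$

where $D=1$ for smooth curves, $D=2$ for Brownian or Ornstein–Uhlenbeck errors, and $D=N/h$ for a field of Hölder index $h$ on an $N$-dimensional domain. The factor does not depend on the weights or on the correlation length. We derive it from a theorem that assumes no normality and contains the calibration theorem of Chakraborty et al. as a special case. The same theorem tells us how to repair the test.

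Our proofs use several earlier ideas. Conditioning on an extreme value at a random time comes from Berman's (1982) sojourn theory and from the tail process of Basrak and Segers (2009). Inserting a sum divided by itself into a rare event is a device of Siegmund and Yakir (2000). Our local scaling condition is of the type used by Pickands (1969), and the estimates in Lemma 1 are of a standard kind for Gaussian fields (Xiao, 2009). Worsley (1994) studied maxima of smooth $t$ and $F$ fields, where degrees of freedom also compete with dimension. Liu (2012) found tails of exponential integrals of smooth Gaussian fields. To our knowledge, the factor above is new.

Section 2 gives the theory and the corrected test. Section 3 checks the factor in a solvable example and tabulates it. Section 4 treats finitely many tests and unbalanced data. All proofs are in the Web Appendices.

## 2. Functional Truncated Cauchy Combination Test Theory

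### 2.1 Main theory

Let $w$ be a probability measure on an index set $\mathcal S$. Consider the model

$$y(s)=X\beta(s)+\sigma(s)z(s),\qquad s\in\mathcal S,$$

with $\sigma(s)>0$. The $n$ coordinates of $z$ are independent copies of a measurable centered Gaussian process with unit variance and correlation $r(s,s')$. Let $p_s$ be the p-value of the usual $F$-test of $q$ linear constraints on $\beta(s)$, with $\nu$ residual degrees of freedom. For $q=1$ this is the two-sided $t$-test.

Under the global null hypothesis, an orthogonal change of coordinates gives

$$p_s=Q(\rho_s),\qquad \rho_s=|V(s)|/|U(s)|.$$

Here $Y(s)=(U(s),V(s))\in\mathbb R^q\times\mathbb R^\nu$ again has independent coordinates with correlation $r$, and $Q$ is the distribution function of $\rho_s$. If $\omega$ is the volume of the unit ball in $\mathbb R^\nu$, then

$$Q(x)\sim c_0x^\nu\quad(x\to0),\qquad c_0=(2\pi)^{-\nu/2}\,\omega\,E|U(s)|^\nu .$$

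We call $I(t)=\pi t\,P(T_f>t)$ the *inflation*. It is asymptotically the ratio of true to nominal type I error. Since $0\le 1/(\pi p)-f(p)\le2/\pi$, our results on $T_f$ apply equally to the harmonic mean p-value.

Dependence is measured by the pseudometric $\Delta(s,s')=\{1-r(s,s')^2\}^{1/2}$, with closed balls $B(s,x)$. A set has *covering exponent* $m$ if $Cx^{-m}$ balls of radius $x$ cover it for every $x\le1$. Throughout, $c$ and $C$ are positive constants that may change from line to line. Write

$$\Lambda_A(u)=w\{s\in A:p_s\le u\},\qquad \Lambda=\Lambda_{\mathcal S},$$

for the time spent below level $u$. We first record three estimates.

**Lemma 1.**

(a) *For all $u,v\in(0,1]$, $P(p_s\le u,\ p_{s'}\le v)\le Cv\min\{1,\,u/\Delta(s,s')^\nu\}$.*

(b) *If $0\le m<\nu$ and $w(B(s,x))\le Cx^m$ for all $s\in A$ and $x>0$, then $E\Lambda_A(u)^2\le Cu^{1+m/\nu}$.*

(c) *If $A$ has covering exponent $m$, then $P(\Lambda_A(u)>0)\le Cu^{1-m/\nu}\{\log(1/u)\}^{\nu/2}$ for small $u$. If $A=[0,1]^N$ and $\Delta(s,s')\le C|s-s'|^h$, this holds with $m=N/h$ and without the logarithm, uniformly in $w$.*

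For the main theorem, let $\mathcal S=[0,1]^N$, let $w$ have a bounded density, and assume the following for some $h\in(0,1]$.

- **(G1)** $c|s-s'|^h\le\Delta(s,s')\le C|s-s'|^h$.
- **(G2)** For almost every $s$, $\delta^{-h}\Delta(s+\delta x,s+\delta x')$ converges as $\delta\downarrow0$, for all $x,x'\in\mathbb R^N$.

Stationarity is not required. A stationary process qualifies if $1-r(s,s')\sim c|s-s'|^{2h}$ as $|s-s'|\to0$ and $|r|<1$ off the diagonal. Put $D=N/h$.

**Theorem 1.** *Assume (G1) and (G2).*

(i) *If $D<\nu$, then*
$$\lim_{t\to\infty}I(t)=\frac{\nu}{\nu-D}.$$

(ii) *If $D=\nu$, then $\limsup_{t\to\infty}\sqrt t\,P(T_f>t)>0$.*

(iii) *If $D>\nu$, then $P(T_f=\infty)>0$.*

Part (i) is a case of a general law. Let $(p_s)$ now be any jointly measurable process with uniform marginals. Let $S$ be an independent point drawn from $w$, and let $P_u$ denote probability conditional on $p_S\le u$. Suppose that there is a function $\tau$, regularly varying at $0$ with index $\kappa\in[0,1)$, such that the following hold as $u\to0$.

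- **(A)** $P(\Lambda(u)>0)\le Cu/\tau(u)$.
- **(B)** $E\Lambda(u)^2\le Cu\,\tau(u)$.
- **(C)** For each continuous $g$ with compact support in $(0,\infty)$, the variable $\tau(p_S)^{-1}\int g(p_s/p_S)\,w(ds)$ converges in distribution under $P_u$.

Since $E\Lambda(u)=u$, conditions (A) and (B) say that a visit below $u$ lasts for a time of order $\tau(u)$. Condition (C) says that the visit has some limiting shape.

Call a measurable $\psi:(0,1]\to[0,\infty)$ an *index-one transformation* if it is bounded on each $[\varepsilon,1]$ and $L(p)=p\psi(p)$ is slowly varying at $0$. Write $T_\psi=\int\psi(p_s)\,w(ds)$.

**Theorem 2.** *Under (A)–(C), for every index-one transformation $\psi$,*
$$P(T_\psi>t)\sim\frac1{1-\kappa}\cdot\frac u{\tau(u)}\qquad\text{as }u\to0\text{ with }t\sim\tau(u)\psi(u).$$
*In particular, $I(t)\to1/(1-\kappa)$.*

The limiting shape does not appear in the answer. For finitely many p-values whose reciprocals are multivariate regularly varying, (A)–(C) hold with $\tau=1$. We then recover the calibration result of Chakraborty et al. (2025, Corollary 1). In Theorem 1, $\kappa=D/\nu$.

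We next return to regression and allow an arbitrary correlation function, index set and weight measure. Let $D_-(s)$ and $D_+(s)$ be the lower and upper limits of $\log w(B(s,x))/\log x$ as $x\to0$. These are the local dimensions of $w$. Define the average inflation

$$\bar I(t)=\frac1{\log t}\int_1^tI(x)\,\frac{dx}x .$$

**Theorem 3.** *For every correlation function, with the convention $\nu/0=\infty$,*
$$\liminf_{t\to\infty}\bar I(t)\ge\int\frac{\nu}{(\nu-D_-(s))_+}\,w(ds).$$
*If $\mathcal S$ has a covering exponent $m<\nu$, then also*
$$\limsup_{t\to\infty}\bar I(t)\le\int\frac{\nu}{(\nu-D_+(s))_+}\,w(ds).$$

Thus the standard Cauchy reference can be asymptotically valid only if $D_-=0$ almost everywhere. For example, take any nonconstant stationary process on $[0,1]$ with continuous correlation, and let $w$ have a bounded density. Then $\Delta(s,s')\ge c|s-s'|$ locally, so $D_-\ge1$. The average inflation is therefore asymptotically at least $\nu/(\nu-1)$ for every such process.

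### 2.2 Intuitions behind the inflation and its correction

The following heuristic explains the factor. A dip of the p-value curve to depth $u$ lasts about $u^\kappa$, so it contributes about $u^{\kappa-1}$ to $T_f$. Reaching the threshold $t$ therefore takes a p-value near $t^{-1/(1-\kappa)}$, far below $1/t$. Each unit of $\log(1/p)$ contributes $1/\pi$ to the mean of $f(p)$. Hence

$$\int_0^tP(T_f>x)\,dx=E\min(T_f,t)\approx\frac{\log t}{\pi(1-\kappa)},$$

and formal differentiation gives Theorem 2. With finitely many tests, a dip cannot be shorter than the smallest weight. This forces $\kappa=0$, which is why the existing theory does not see the effect.

The factor $1/(1-\kappa)$ is also the ratio of $\log(1/u)$ to $\log t$, so the p-values themselves reveal it. This suggests the transformation

$$\psi_*(p)=\frac{f(p)}{\log(1/p)},\qquad T_*=\int\psi_*(p_s)\,w(ds),$$

with $\psi_*=0$ on $[0.5,1]$. The corrected test rejects at level $\alpha$ when $T_*>\psi_*(\alpha)$. In general, call $\psi$ *calibrated* if $P(T_\psi>\psi(\alpha))\sim\alpha$ as $\alpha\to0$.

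**Theorem 4.**

(a) *The transformation $\psi_*$ is calibrated for every process satisfying (A)–(C). More generally, an index-one transformation has this property if and only if $y\mapsto L(e^{-y})$ is regularly varying at infinity with index $-1$. This condition is already necessary for calibration in all the models of Theorem 1(i).*

(b) *Under (A) alone, with $p$ uniform on $(0,1)$, as $t\to\infty$,*
$$0\le\int_0^t\{P(T_*>x)-P(\psi_*(p)>x)\}\,dx\le\frac1\pi\log\frac1{1-\kappa}+o(1).$$

Since $\int_0^\infty P(\psi_*(p)>x)\,dx=\infty$, part (b) says that a weighted average of the corrected test's inflation tends to one. In particular, one is the only possible limit of that inflation. By Lemma 1(c), this covers every correlation function with a covering exponent below $\nu$, however irregular.

## 3. Numerical Study

### 3.1 A closed-form check

The factor can be checked by hand in one case. Let $q=\nu=2$, so that $1/p_s=1+|U(s)|^2/|V(s)|^2$. Let $w$ be uniform on $[0,1]$, and let each error curve be $\xi_1\cos\pi s+\xi_2\sin\pi s$ with independent standard normal coefficients. With the endpoints identified, this is a smooth example with $D=1$.

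Let $\sigma_1\le\sigma_2$ be the singular values of the $2\times2$ coefficient matrix of $V$. Direct integration gives

$$\int_0^1\frac{ds}{p_s}=1+\frac1{\sigma_1\sigma_2}\cdot\frac{\sigma_2A_1+\sigma_1A_2}{\sigma_1+\sigma_2},$$

where $A_1,A_2$ are independent $\chi^2_2$ variables, independent of $V$. The absolute determinant $\sigma_1\sigma_2$ is standard exponential. Conditionally on its tending to zero, the last fraction tends to $A_1$. The tail is therefore asymptotic to $EA_1/t=2/t$, in agreement with $\nu/(\nu-D)=2$.

### 3.2 Size of the inflation

Table 1 evaluates Theorem 1 for a two-group comparison of $n$ subjects, where $\nu=n-2$. The effect is mild for large studies of smooth curves. It is substantial for small studies and for images.

| Errors | $D$ | $n=6$ | $n=10$ | $n=20$ | $n=100$ |
|---|---|---|---|---|---|
| Smooth curve | 1 | 1.33 | 1.14 | 1.06 | 1.01 |
| Ornstein–Uhlenbeck curve | 2 | 2.00 | 1.33 | 1.13 | 1.02 |
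| Smooth 3D image | 3 | 4.00 | 1.60 | 1.20 | 1.03 |
| 3D image, exponential correlation | 6 | $\infty$ | 4.00 | 1.50 | 1.07 |

*Table 1. Limiting ratio of true to nominal type I error of the functional TCCT, computed from Theorem 1.*

## 4. Applications

### 4.1 Application to finitely many tests

Curves are usually recorded on a grid. The next theorem identifies when a grid behaves like the continuum.

**Theorem 5.** *Assume (G1) and (G2) with $N=1$ and $D<\nu$. Let $T_d=d^{-1}\sum_{i=1}^df(p_{i/d})$, where $d=d(t)$, and put $d_*=t^{D/(\nu-D)}$. As $t\to\infty$,*
$$\pi t\,P(T_d>t)\to\begin{cases}1,& d/d_*\to0,\\ \nu/(\nu-D),& d/d_*\to\infty.\end{cases}$$

Chen et al. (2025, Theorem 2) state a standard Cauchy tail for z-scores when $d=t^a$ with $0<a<1/2$. Theorem 5 shows that this does not carry over to regression p-values. For smooth errors it fails whenever $a>1/(\nu-1)$.

We can also ask how much harm the worst correlation matrix can do. For $d$ equally weighted two-sided $t$-tests whose errors have correlation matrix $\Sigma$, define

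$$I_{\max}(d,\nu)=\limsup_{t\to\infty}\ \sup_\Sigma\ \pi t\,P\Big(d^{-1}\sum_{i=1}^df(p_i)>t\Big).$$

**Theorem 6.** *For all $d\ge1$ and $\nu\ge3$, $I_{\max}(d,\nu)\le d^{2/(\nu-2)}$. If $\nu\to\infty$ and $d^{2/\nu}\to K\in[1,\infty)$, then $I_{\max}(d,\nu)\to K$.*

For example, with $d=100$ and $\nu=98$, no correlation matrix inflates the small-level error by more than about 10%.

### 4.2 Application to unbalanced longitudinal data

One motivation for TCCT is that subjects need not be observed at the same times. Suppose that each subject is observed on a fixed finite union of intervals. Then $[0,1]$ splits into intervals $J_1,\dots,J_k$, on each of which the same subjects are observed. Let the $F$-test on $J_j$ have $\nu_j$ residual degrees of freedom.

**Corollary 1.** *Assume (G1) and (G2) with $N=1$, and let $\nu_j>D$ for all $j$. Then*
$$I(t)\to\sum_{j=1}^kw(J_j)\,\frac{\nu_j}{\nu_j-D}.$$

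A period with few remaining subjects can therefore inflate the error even when the study is large.

## 5. Discussion

We have found the tail of the functional TCCT. Estimating the variance at each timepoint makes dips of the p-value curve polynomially short, and this changes the tail constant. A logarithmic change of the transformation removes the effect without estimating the correlation.

Three limitations remain. First, the results are limits as the level tends to zero. We give no rates, and at conventional levels other error terms may be larger than the one found here. Second, in the critical case $D=\nu$ we prove only a lower bound on the tail. Third, we have not studied the power of the corrected test.

## Web Appendix A: Proofs of Lemma 1 and Theorems 1–3

We use the uniform convergence theorem, Potter's bounds and asymptotic inverses for regularly varying functions (Bingham et al., 1987, Section 1.5).

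In the regression model, for a fixed point $s_0$, write

$$Y(s)=r(s,s_0)Y(s_0)+Y^\circ(s).\tag{1}$$

The process $Y^\circ=(U^\circ,V^\circ)$ is independent of $Y(s_0)$, and its coordinates have variance $\Delta(s,s_0)^2$. Changing the sign of $Y(s)$ affects neither $p_s$ nor $\Delta$, so we may assume $r(s,s_0)\ge0$. All correlations within $B(s_0,1/2)$ are then at least $1/2$. On that ball, the increments of each coordinate of $Y^\circ$ have variance at most $2(1-r)\le2\Delta^2$.

### Proof of Lemma 1

For $u\le1/2$, the event $p_s\le u$ is $|V(s)|\le\varepsilon|U(s)|$, where $\varepsilon=Q^{-1}(u)\asymp u^{1/\nu}$.

(a) The probability is at most $v$, and it is at most $2uv$ if $u$ or $v$ exceeds $1/2$. Otherwise, condition on $U$. The density of $(V(s),V(s'))$ is at most $(2\pi\Delta)^{-\nu}$. This gives the bound $Cuv\,\Delta^{-\nu}E\{|U(s)|^\nu|U(s')|^\nu\}$, and the expectation is bounded.

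(b) By (a),
$$E\Lambda_A(u)^2\le Cu\sup_{s\in A}\sum_{j\ge0}2^{-j\nu}\,w\big(B(s,2^{j+1}u^{1/\nu})\big)\le Cu^{1+m/\nu}.$$

(c) Let $A'\subset B(s_0,\varepsilon)$, and let $Z$ be the $w$-essential supremum of $|Y^\circ|/\varepsilon$ on $A'$. If $\Lambda_{A'}(u)>0$, then (1) gives $|V(s_0)|\le C\varepsilon\{Z+|U(s_0)|\}$. The vector $V(s_0)$ has a bounded density and is independent of $(Z,U(s_0))$. Hence
$$P(\Lambda_{A'}(u)>0)\le C\varepsilon^\nu(1+EZ^\nu).$$

The essential supremum is almost surely a supremum over a fixed countable set, as one sees by sampling points from $w$ and using Fubini's theorem. Let $n(x)$ be the covering number of $A'$ at radius $x$. Dudley's entropy bound and the equivalence of Gaussian moments (Ledoux and Talagrand, 1991) give
$$(EZ^\nu)^{1/\nu}\le C+\frac C\varepsilon\int_0^\varepsilon\sqrt{\log n(x)}\,dx .$$

In the general case, cover $A$ by $C\varepsilon^{-m}$ such subsets. For each, the right side is $O(\sqrt{\log(1/\varepsilon)})$. In the Hölder case, use $C\varepsilon^{-N/h}$ cubes of side $c\varepsilon^{1/h}$. Then $n(x)\le C(\varepsilon/x)^{N/h}$, and the right side is bounded. Summing over the cover proves both claims. ∎

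### Proof of Theorem 2

Write $T=T_\psi$, $a(u)=\tau(u)\psi(u)$ and $b(u)=u/\tau(u)$. The functions $a$ and $b$ are regularly varying with indices $\kappa-1$ and $1-\kappa$. By regular variation and monotonicity of the tail, it suffices to treat $t=a(u)$.

**Step 1: only p-values of order $u$ matter.** Let $T^{>v}$ be the part of $T$ from $\{p_s>v\}$. Split this range into dyadic intervals, and apply Minkowski's inequality and (B). For a small fixed $p_0$,
$$\|T^{>v}\|_2\le C+C\sum_{j\ge1:\,2^jv\le p_0}a(2^jv)\,b(2^jv)^{1/2}.$$
The function $ab^{1/2}$ has the negative index $(\kappa-1)/2$. Potter's bounds therefore give
$$E(T^{>v})^2\le Ca(v)^2b(v).\tag{2}$$

For fixed $x>0$, we have $P(T>xa(u))\le P(\Lambda(v)>0)+P(T^{>v}>xa(u))$. Taking $v=x^{-1/(1-\kappa)}u$ and using (A) and (2) gives
$$\limsup_{u\to0}P(T>xa(u))/b(u)\le C/x.\tag{3}$$
In particular, $T$ is almost surely finite.

For $M>1$, split $T=T^-+T^0+T^+$ according to whether $p_s\le u/M$, $u/M<p_s\le Mu$ or $p_s>Mu$. For all sufficiently small $u$, with $C$ independent of $M$,
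$$P(T^->0)\le CM^{\kappa-1}b(u),\qquad E(T^+)^2\le CM^{\kappa-1}a(u)^2b(u).\tag{4}$$

**Step 2: under $P_u$, $R=T/a(p_S)$ converges in law to some $R_\infty\in(0,\infty)$.** For an event $\mathcal E$ determined by the process, the Cauchy–Schwarz inequality and (B) give
$$P_u(\mathcal E)=u^{-1}E\{\Lambda(u);\mathcal E\}\le C\{P(\mathcal E)/b(u)\}^{1/2}.\tag{5}$$
Under $P_u$, $p_S/u$ is uniform, so $a(p_S)/a(u)$ is tight in $(0,\infty)$. By (3) and (5), $R$ is tight.

Put $\Lambda'=\Lambda(u)-\Lambda(u/M)$. For small $u$ we have $T\ge\Lambda'\psi(u)/2$. By (A),
$$P_u\{p_S>u/M,\ \Lambda'\le\eta\tau(u)\}=u^{-1}E\{\Lambda';\Lambda'\le\eta\tau(u)\}\le C\eta .$$
Since $P_u(p_S\le u/M)=1/M$, it follows that $1/R$ is also tight.

Choose a continuous $\chi_M:(0,\infty)\to[0,1]$ with compact support, equal to one on $[1/M,M^2]$. Define
$$R_M=a(p_S)^{-1}\int\chi_M(p_s/p_S)\,\psi(p_s)\,w(ds).$$
By uniform convergence, $R_M$ equals $1+o(1)$ times the variable in (C) with $g(x)=\chi_M(x)/x$. So $R_M$ converges in law.

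On $\{p_S>u/M\}$, for small $u$, we have $0\le R-R_M\le2(T^-+T^+)/a(u)$. By (4) and (5),
$$\lim_{M\to\infty}\limsup_{u\to0}P_u(|R-R_M|>\eta)=0\qquad\text{for every }\eta>0.$$
The laws of $R$ are thus Cauchy in the Prokhorov metric as $u\to0$. Together with the tightness of $1/R$, this proves the claim.

**Step 3: the constant.** We start from the identity
$$P(T>a(u))=E\Big\{\frac{T^0}T;\,T>a(u)\Big\}+E\Big\{\frac{T^-+T^+}T;\,T>a(u)\Big\}.$$
By (3) and (4), the second term is at most
$$P(T^->0)+a(u)^{-1}\|T^+\|_2\,P(T>a(u))^{1/2}\le CM^{(\kappa-1)/2}b(u).$$
By Fubini's theorem, the first term divided by $b(u)$ equals
$$\frac1uE\Big\{\frac{\tau(u)}{\tau(p_S)R};\ R>\frac{a(u)}{a(p_S)},\ \frac1M<\frac{p_S}u\le M\Big\}.\tag{6}$$

Now $u^{-1}P(p_S\le xu,\ R\in\cdot)=xP_{xu}(R\in\cdot)$. By Step 2, the measure $u^{-1}P((p_S/u,R)\in\cdot)$, restricted to $(1/M,M]\times[0,\infty)$, converges weakly to the product of Lebesgue measure and the law of $R_\infty$.

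Also $\tau(u)/\tau(xu)\to x^{-\kappa}$ and $a(u)/a(xu)\to x^{1-\kappa}$, uniformly on $[1/M,M]$. The integrand in (6) is bounded, and the curve $R_\infty=x^{1-\kappa}$ is null for the product measure. Hence (6) tends to
$$E\Big[\frac1{R_\infty}\int_{1/M}^Mx^{-\kappa}\,1\{x^{1-\kappa}<R_\infty\}\,dx\Big].$$
As $M\to\infty$, the inner integral increases to $R_\infty/(1-\kappa)$. The variable $R_\infty$ cancels, leaving $1/(1-\kappa)$.

For $\psi=f$ we have $a(u)b(u)\to1/\pi$, which gives the last assertion. ∎

### Proof of Theorem 1

(i) Take $\kappa=D/\nu$ and $\tau(u)=u^\kappa$. By (G1), $w(B(s,x))\le Cx^D$, so Lemma 1 gives (A) and (B). It remains to verify (C).

Write $w(\cdot)$ also for the density, extended by zero. Fix an interior Lebesgue point $s_0$ of it at which (G2) holds. The variables
$$\rho_{s_0},\qquad \Gamma=|Y(s_0)|,\qquad e_1=U(s_0)/|U(s_0)|,\qquad e_2=V(s_0)/|V(s_0)|$$
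and the process $Y^\circ$ are independent. Conditioning on $\rho_{s_0}=\varepsilon$ therefore amounts to putting $Y(s_0)=\Gamma(e_1,\varepsilon e_2)/\sqrt{1+\varepsilon^2}$ in (1).

Let $\delta=\varepsilon^{1/h}$, $s=s_0+\delta x$ and $s'=s_0+\delta x'$. Each coordinate of $Y^\circ$ has covariance
$$r(s,s')-r(s,s_0)r(s',s_0)=\tfrac12\{\Delta(s,s_0)^2+\Delta(s',s_0)^2-\Delta(s,s')^2\}+O(\varepsilon^4).$$
By (G2), the finite-dimensional laws of $V^\circ(s_0+\delta x)/\varepsilon$ converge as $\varepsilon\to0$ to those of a Gaussian field $\Xi(x)$. Also $U(s_0+\delta x)\to\Gamma e_1$ in probability. Consequently, in finite-dimensional distributions,
$$p_{s_0+\delta x}/p_{s_0}\to|e_2+\Xi(x)/\Gamma|^\nu .$$

Since $\tau(p_{s_0})\sim c_0^\kappa\delta^N$, the variable in (C) is $c_0^{-\kappa}+o(1)$ times
$$\int g(p_{s_0+\delta x}/p_{s_0})\,w(s_0+\delta x)\,dx .$$
The part over $|x|\le M$ is bounded. All its moments converge, by dominated convergence and the Lebesgue point property. So this part converges in law.

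For $|x|>M$, the integrand vanishes unless $|V(s)|\le C\varepsilon|U(s)|$. The vector $V^\circ(s)$ is independent of $(Y(s_0),U(s))$ and has density at most $\Delta(s,s_0)^{-\nu}$. The conditional $\nu$th moment of $|U(s)|$ is bounded. This event therefore has conditional probability at most $C|x|^{-h\nu}$. The part over $|x|>M$ has expected absolute value $O(M^{N-h\nu})$, uniformly in small $\varepsilon$. As $h\nu>N$, the whole integral converges in law.

Finally, $P_u$ mixes these conditional laws, with $s_0$ drawn from $w$ and $p_{s_0}$ uniform on $(0,u)$. Dominated convergence gives (C), and Theorem 2 proves (i).

(ii) Let $H$ be the part of $T_f$ from $\{2^{-k}<p_s\le1/4\}$, so that $EH\ge ck$ for large $k$. If $h\nu=N$, integrating Lemma 1(a) gives $E\Lambda(u)\Lambda(v)\le Cuv\log(e/u)$. Summing over pairs of dyadic levels gives $EH^2\le Ck^3$. We now use
$$\min(x,t)\ge x-x^2/(4t)\qquad(x\ge0).\tag{7}$$
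With $k=\lfloor c'\sqrt t\rfloor$ and $c'$ small, this yields
$$\int_0^tP(T_f>x)\,dx\ge E\min(H,t)\ge c\sqrt t .$$
This rules out $P(T_f>x)=o(x^{-1/2})$.

(iii) If $h\nu<N$, then $\iint\Delta^{-\nu}\,dw\,dw<\infty$, and the same calculation gives $EH^2\le Ck^2$. By the Paley–Zygmund inequality, $P(T_f>ck/2)$ stays bounded away from zero as $k\to\infty$. ∎

### Proof of Theorem 3

Note that $\bar I(t)=\pi E\min(T_f,t)/\log t+o(1)$. Write $T_A=\int_Af(p_s)\,w(ds)$.

*Lower bound.* Take finitely many disjoint sets $A_j$ and exponents $m_j\in[0,\nu)$ such that $w(B(s,x))\le Cx^{m_j}$ for $s\in A_j$ and $x>0$. This bound always holds for $m_j=0$. It holds with some finite $C$ at each point where $D_-(s)>m_j$. We can therefore make $\sum_jw(A_j)\nu/(\nu-m_j)$ approach the stated integral, whether or not that integral is finite.

Put $u_j=t^{-\nu/(\nu-m_j)}$, and let $H\le T_f$ be the sum over $j$ of the parts of $T_{A_j}$ from $\{p_s>u_j\}$. Lemma 1(b) and the argument for (2) give $EH^2\le Ct$. By (7),
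$$E\min(T_f,t)\ge EH-C=\frac{\log t}\pi\sum_jw(A_j)\frac\nu{\nu-m_j}-O(1).$$

*Upper bound.* Let $A$ have covering exponent $m'<\nu$. For every $u$,
$$E\min(T_A,t)\le\pi^{-1}w(A)\log(1/u)+t\,P(\Lambda_A(u)>0).$$
For $u=t^{-(1+\eta)\nu/(\nu-m')}$ with $\eta>0$, the last term tends to zero by Lemma 1(c). Hence
$$\limsup_{t\to\infty}\frac{\pi E\min(T_A,t)}{\log t}\le w(A)\frac\nu{\nu-m'}.\tag{8}$$

A set on which $w(B(s,x))\ge cx^{m'}$ for all $x\le1$ has covering exponent $m'$, by a packing argument. This bound holds with some $c>0$ at each point where $D_+(s)<m'$. Moreover, every subset of $\mathcal S$ has covering exponent $m$.

So, outside a set of measure at most $\eta$, we can partition $\mathcal S$ into finitely many sets $A_j$ with covering exponents $m_j$ satisfying $m_j\le\min\{D_+(s)+\eta,\,m\}$ on $A_j$. Apply (8) to each $A_j$, and to the leftover set with exponent $m$. Since $x\mapsto\min(x,t)$ is subadditive, summing and letting $\eta\to0$ completes the proof. ∎

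## Web Appendix B: Theoretical properties of $T_*$

### Proof of Theorem 4

(a) Keep the notation $a$ and $b$, and put $\alpha(u)=b(u)/(1-\kappa)$. By Theorem 2, any threshold asymptotic to $a(u)$ has rejection probability asymptotic to $\alpha(u)$. We claim that $\psi$ is calibrated if and only if $\psi(\alpha(u))\sim a(u)$.

If this relation holds, then for each small level $\alpha$ choose $u$ with $\alpha(u)\sim\alpha$. Then $\psi(\alpha)\sim a(u)$, and calibration follows. Conversely, for each small $u$ choose $\alpha$ with $\psi(\alpha)\sim a(u)$. Calibration forces $\alpha\sim\alpha(u)$, and the relation follows.

In terms of $L$, the relation reads
$$L(u)\sim(1-\kappa)\,L(u/\tau(u)).\tag{9}$$
Let $\ell(y)=L(e^{-y})$. Since $\log\{\tau(u)/u\}\sim(1-\kappa)\log(1/u)$, (9) holds whenever $\ell$ is regularly varying with index $-1$. This includes $\psi_*$, for which $\ell(y)\sim1/(\pi y)$.

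For necessity, every $\kappa\in(0,1)$ occurs in Theorem 1(i) with $\tau(u)=u^\kappa$. To see this, take $N=1$, $\nu\ge1/\kappa$, $h=1/(\kappa\nu)$ and $r(s,s')=\exp(-|s-s'|^{2h})$. Then (9) says that $\ell(\lambda y)/\ell(y)\to1/\lambda$ for every $\lambda\in(0,1)$. This is regular variation with index $-1$.

(b) The integral equals $E\min(T_*,t)-E\min(\psi_*(p),t)$. It is nonnegative by Jensen's inequality with respect to $w$.

For the upper bound, write $t=\psi_*(\alpha)$ and $u=\alpha^{(1+\eta)/(1-\kappa)}$ with $\eta>0$. By (A),
$$E\min(T_*,t)\le\int_u^1\psi_*(x)\,dx+Ct\,b(u),$$
and $t\,b(u)\to0$. Also $E\min(\psi_*(p),t)\ge\int_\alpha^1\psi_*(x)\,dx$. The difference is therefore at most
$$\int_u^\alpha\psi_*(x)\,dx+o(1)=\frac1\pi\log\frac{1+\eta}{1-\kappa}+o(1).$$
Now let $\eta\to0$. ∎

## Web Appendix C: Proofs for Section 4

### Proof of Theorem 5

Let $w$ be uniform, and note that $\kappa=D/\nu=1/(h\nu)$. Regard $T_d$ as the integral of $f(p_{s'})$, where $s'=\lceil sd\rceil/d$. By Lemma 1(c), this grid process satisfies (A) uniformly in $d$. By Lemma 1(a), its time $\Lambda_d(v)$ below level $v$ satisfies
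$$E\Lambda_d(v)^2\le Cv(v^\kappa+1/d).\tag{10}$$

*Fine grid.* Define $u$ by $t=u^\kappa f(u)$. Then $du^\kappa\asymp d/d_*\to\infty$, so (10) gives (B) at all levels $v\ge u$. Hence (4) holds for both $T_f$ and $T_d$.

Put $f_M(p)=f(p)\chi_M(p/u)$, which vanishes for $p>C_Mu$. The pair $(p_s,p_{s'})$ is exchangeable, so
$$E|f_M(p_s)-f_M(p_{s'})|\le2C_M\,E\big\{u|f_M(p_s)-f_M(p_{s'})|\ \big|\ p_s\le C_Mu\big\}.$$
We have $\Delta(s,s')\le Cd^{-h}=o(u^{1/\nu})$. By (1) with $s_0=s$, conditionally $p_{s'}/p_s\to1$ in probability, uniformly in $s$. The function $x\mapsto uf_M(ux)$ converges uniformly to $\chi_M(x)/(\pi x)$, which is bounded and uniformly continuous. The right side therefore tends to zero.

By Markov's inequality and (4), letting $M\to\infty$, we get $P(|T_d-T_f|>\eta t)=o(1/t)$ for every $\eta>0$. Theorem 1(i) now gives the limit.

*Coarse grid.* Put $v=M/(td)$ with $M>1$. Then $dv^\kappa=M^\kappa(d/d_*)^{1-\kappa}\to0$. By (10) and dyadic summation, the part of $T_d$ from p-values above $v$ has second moment at most
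$$C\{v^{\kappa-1}+1/(vd)\}\le Ct/M$$
for large $t$. It exceeds $\eta t$ with probability at most $C/(M\eta^2t)$.

By Lemma 1(a),
$$\sum_{i\ne j}P(p_{i/d}\le v,\ p_{j/d}\le v)\le Cdv^2\sum_{k\ge1}(d/k)^{1/\kappa}\le C\,dv\,(dv^\kappa)^{1/\kappa}=o(1/t).$$
Outside these events, $T_d>t$ requires $f(p_{i/d})>(1-\eta)td$ for some $i$. This has probability at most $1/\{\pi(1-\eta)t\}$.

Conversely, $T_d>t$ whenever some $f(p_{i/d})>td$. By the Bonferroni inequality and the last display, this has probability $(1+o(1))/(\pi t)$. Let $M\to\infty$ and then $\eta\to0$. ∎

### Proof of Theorem 6

*Upper bound.* We use the Poincaré–Szegő inequality (Maz'ya, 2011, Chapter 2). For $\nu\ge3$, it says that a compact set $E\subset\mathbb R^\nu$ has volume at most $\omega\,\mathrm{cap}(E)^{\nu/(\nu-2)}$, where Newtonian capacity is normalized to equal one for the unit ball.

The set $\{x:\sum_{i=1}^k|x-x_i|^{2-\nu}\ge\mu\}$ has capacity at most $k/\mu$. Indeed, integrate the sum against the equilibrium measure of the set, whose potential is at most one. Since $\sum_i|x-x_i|^{2-\nu}\ge(\sum_i|x-x_i|^{-\nu})^{(\nu-2)/\nu}$, we obtain
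$$\mathrm{vol}\Big\{x:\sum_{i=1}^k|x-x_i|^{-\nu}>\lambda\Big\}\le\frac{\omega\,k^{\nu/(\nu-2)}}\lambda .\tag{11}$$

The vectors $Y_1,\dots,Y_d\in\mathbb R^{\nu+1}$ are jointly rotation invariant. As in Hotelling (1939), we may condition on the lines they span and take the numerator direction $e$ to be uniform on projective space. Then $p_i$ is the uniform probability of a ball of radius $\theta_i$, where $\theta_i$ is the angle between $e$ and the $i$th line. Thus $p_i\sim c_1\omega\theta_i^\nu$ as $\theta_i\to0$, where $c_1$ is the density of the uniform law.

Fix a small $\gamma>0$, and form clusters by joining lines whose angle is at most $2\gamma$. For large $t$, rejection requires $e$ to be within $\gamma$ of some cluster. The other clusters then contribute at most a constant depending on $\gamma$.

Each cluster has diameter at most $2d\gamma$. In normal coordinates around it, distances and volumes are Euclidean up to factors that tend to one as $\gamma\to0$, uniformly in the configuration. Apply (11) with $\lambda=(1-\eta)c_1\omega\pi td$. A cluster of $k$ lines contributes probability at most
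$$(1+\eta')\,\frac{k^{\nu/(\nu-2)}}{\pi td},$$
where $\eta$ and $\eta'$ are arbitrarily small for small $\gamma$ and large $t$. The sum of $k^{\nu/(\nu-2)}$ over clusters is at most $d^{\nu/(\nu-2)}$, which proves the upper bound.

*Lower bound.* Identical tests give $I_{\max}\ge1$, so assume $K>1$. Choose $k$ and $b$ with $1<k<b/(b-1)<K$. Let $Y_i=Y_0+\sigma Y_i'$, where $Y_0=(U_0,V_0)$ and the $Y_i'$ are independent standard normal vectors. After rescaling, this is an equicorrelated model. Let $\xi_i\in\mathbb R^\nu$ be the residual part of $Y_i'$, and put
$$G(y)=d^{-1}\sum_{i=1}^d|y+\xi_i|^{-\nu}.$$

Given $V_0=\sigma y$, the statistic multiplied by $\pi c_0\sigma^\nu$ tends almost surely to $|U_0|^\nu G(y)$ as $\sigma\to0$. Choose $t$ with $\pi c_0\sigma^\nu t=kb^{-\nu/2}$. Fatou's lemma gives
$$I_{\max}\ge\frac{kb^{-\nu/2}}{\omega E|U_0|^\nu}\int P\{|U_0|^\nu G(y)>kb^{-\nu/2}\}\,dy\ge k\,P\{|y^*|^\nu G(y^*)>k\}.$$
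The last step restricts the integral to $|y|<\sqrt b\,|U_0|$. The vector $y^*$ is independent of the $\xi_i$ and uniform in a ball of random radius $(b\chi^2_{\nu+1})^{1/2}$. So $|y^*|^2/\nu\to b$ in probability as $\nu\to\infty$.

It suffices to show that $P\{|y|^\nu G(y)>k\}\to1$ for deterministic $y$ with $|y|^2/\nu\to b$. Choose $0<b'<b-1$ with $b/b'<K$, and let
$$X_i=(|y|/|y+\xi_i|)^\nu\,1\{|y+\xi_i|^2\ge\nu b'\}.$$
Then $X_i\le\{|y|^2/(\nu b')\}^{\nu/2}=o(d)$. The average of the $X_i$ therefore has variance $o(EX_1)$.

Let $\phi_v$ be the $N(0,v\,\mathrm{Id})$ density. We use the identities
$$|x|^{-\nu}=C_\nu\int_0^\infty\phi_v(x)\,\frac{dv}v,\qquad \phi_v(x)\phi_1(x-y)=\phi_{v+1}(y)\,\phi_{v/(v+1)}\Big(x-\frac{vy}{v+1}\Big).$$
Substituting $J=v+1$, they give
$$EX_1=E\Big\{\frac J{J-1};\ J>1,\ |\zeta|^2\ge\nu b'\Big\}.$$
Here $J$ is distributed as $|y|^2/\chi^2_\nu$. Given $J>1$, the vector $\zeta$ is normal with mean $(1-1/J)y$ and covariance $(1-1/J)\,\mathrm{Id}$.

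In probability, $J\to b$ and $|\zeta|^2/\nu\to b-1>b'$. Hence $\liminf EX_1\ge b/(b-1)>k$, and Chebyshev's inequality proves the claim. Finally, let $k\uparrow K$. ∎

### Proof of Corollary 1

Remove short subintervals, of total weight at most $\eta$, from both ends of each $J_j$. Theorem 1 applies on each subinterval. Their combined contribution therefore exceeds $\sqrt\eta\,t$ with probability at most $C\sqrt\eta/t$ for large $t$. It thus suffices to prove the result for separated intervals.

Let $T_j$ be the contribution of the $j$th separated interval. Its tail is given by Theorem 1.

For $s$ and $s'$ in different intervals, $|r(s,s')|$ is bounded away from one. The vectors $Y(s)$ and $Y(s')$ are obtained from $z(s)$ and $z(s')$ by matrices with orthonormal rows. Their joint covariance therefore lies between $c\,\mathrm{Id}$ and $2\,\mathrm{Id}$. Their joint density is at most a constant times the $N(0,2\,\mathrm{Id})$ density, under which $p_s$ and $p_{s'}$ are independent and uniform.

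Decompose each $T_j$ as in (4), at its own level $u_j$ corresponding to $t$. The density bound gives $E(T_j^0T_l^0)\le C(\log M)^2$ for $j\ne l$. By Markov's inequality and (4), letting $M\to\infty$,
$$P(T_j>\gamma t,\ T_l>\gamma t)=o(1/t)\qquad\text{for every }\gamma>0.$$

If $\sum_jT_j>t$, then either one term exceeds $(1-k\gamma)t$ or two terms exceed $\gamma t$. Together with the Bonferroni lower bound, this shows that the tail of the sum is asymptotic to the sum of the tails. Letting $\eta\to0$ completes the proof. ∎
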